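# Which Action Arguments Can Be Left Out? A Dichotomy for Learning Lifted Action Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work learns lifted action models from traces that hide both action arguments and state predicates, provided that the dependency graph of the domain is acyclic. The condition is only sufficient, and the algorithms enumerate exponentially many features. We determine exactly which dependency graphs permit learning in polynomial time. A graph is *tame* if it is acyclic, its hidden mutex predicates are read only by key, and no object obtained from them is used to address a hidden effect. For every tame graph, one algorithm learns all bounded-width domains of that shape with polynomially many prediction mistakes. For every other graph, learning is as hard as learning decision trees, and hence intractable under known cryptographic assumptions. This includes acyclic graphs with three vertices. A second dichotomy covers traces that start in arbitrary unknown states, where the mistake bound is independent of the number and size of the instances.

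## 1 Introduction

Lifted STRIPS models, including their predicates, can be learned without observing states. The SIFT algorithm does this from traces that list every argument of every action (Gösgens, Jansen, and Geffner 2025). Many of these arguments, however, are never chosen by the agent. The STRIPS+ language leaves them implicit, and SYNTH recovers them when states are observed (Jansen, Gösgens, and Geffner 2025).

Gösgens, Jansen, and Geffner (2026), GJG from now on, ask how much can be hidden on both sides at once. Their algorithms SIFT+ and SYNTH+ alternate between inventing predicates and recovering arguments. Given suitable traces, they succeed on well-formed, strongly connected domains whose *dependency graph* is acyclic.

This does not yet say what information a practical learner needs. No bound is given on the number of traces, and the algorithms enumerate sets of action patterns. The reported Driverlog run tests 1.5 million mutex features and takes 31 hours. It is left open whether this cost is inherent and whether cycles are a real obstacle.

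We settle both questions by classifying all dependency graphs, for domains of bounded width. There are exactly three obstacles to polynomial-time learning:

1. a cycle;
2. an argument found by searching a hidden mutex predicate, rather than by looking up a key;
3. a hidden effect whose address depends on a hidden mutex predicate.

If none is present, an algorithm that we call SPAN learns in polynomial time. It needs no strong connectivity or state equalities, and all observations may be local. If any is present, no polynomial-time learner exists under known cryptographic assumptions, whatever its hypothesis language. Thus acyclicity is exactly the right condition in the absence of mutex features, and it is not enough in their presence.

Unlike SIFT+, SPAN uses failed actions as well as successful ones, and it outputs a predictor of applicability rather than action schemas. Its exponent is large, and we report no experiments.

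The next sections give a preview, related work, and background. We then present the algorithm, prove the two dichotomies, and apply them to examples.

## 2 Preview

Consider Delivery with one agent, no observed predicates, and the actions

$$move(c'),\quad pick(o),\quad drop(o). \tag{1}$$

The agent's cell $z$ is implicit and is read from the mutex predicate $at(z)$. Dropping a package adds $atP(o,z)$. To locate package $o$, one finds the last action that wrote its position, and then the last action before it that wrote the agent's position. The learner does not know which actions write what, but two backward searches suffice for a trace of any length. We will show that a bounded number of such searches can be learned by Gaussian elimination.

Now omit one more argument, as GJG do:

$$move(c'),\quad pick(o),\quad drop(). \tag{2}$$

The package is now read from the mutex predicate $hold$. Any earlier $drop()$ may have concerned $o$, and each needs a search of its own. The graph is still acyclic, yet domains with this graph can evaluate arbitrary decision trees. The boundary of efficient learning lies between (1) and (2).

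## 3 Related Work

**Learning action models.** LOCM learns from actions heuristically (Cresswell, McCluskey, and West 2013), and Bonet and Geffner (2020) learn from state graphs using SAT. Polynomial bounds are known when states are observed (Stern and Juba 2017) or fluents are observed frequently (Amir and Chang 2008). Like Amir and Chang, we describe the unknown model by Boolean variables. The closest work is GJG, from which we take mutex features, dependency graphs, and local observability. We know of no earlier polynomial bound when both arguments and the predicates that determine them are hidden.

**Counting and overwriting.** Sarrof et al. (2026) observe that well-formed atoms can be evaluated by counting, whereas other atoms require finding the last write. They apply this to plan verification by transformers, with all arguments explicit. Our dichotomy describes how the two mechanisms compose through hidden arguments.

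**Learning theory.** Stratified preconditions resemble the determinate clauses of Džeroski, Muggleton, and Russell (1992), whose relations are given. Ronca, Knorozova, and De Giacomo (2023) bound the sample complexity of acyclic cascades of automata. Lemma 2 combines linearization with ideas used to learn decision lists (Rivest 1987) and parities (Helmbold, Sloan, and Warmuth 1992). Our use of local generators follows Daniely and Vardi (2021).

## 4 Background

### 4.1 STRIPS+

An action schema $a(x)$ has explicit arguments $x$ and implicit arguments $z_1,\dots,z_l$. Its precondition is a conjunction of literals, grouped as $Q_1\wedge\dots\wedge Q_l\wedge R$. The *query* $Q_i$ mentions $z_i$ and no later variable. The literals in $R$ are *tests*. Equality is built in. A ground action is applicable if some values of the implicit arguments satisfy its precondition. Effects are applied in a fixed order, with deletions first.

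Each predicate is *observed* or *hidden*, and each hidden predicate is *plain* or *mutex*. In a mutex atom $f(u,v)$, the possibly empty tuple $u$ is the *key* and $v$ is the *value*. As in GJG's mutex features, a delete effect on $f$ omits the value: the *erasure* $f(u,*)$ removes the atom with key $u$. All positions of a plain predicate count as key positions. A query for $z$ is a *lookup* if it is a single mutex atom $f(u,z)$ with $z$ not in $u$.

Following GJG, we assume three properties of reachable states.

- **Stratification.** If an action is applicable, then for $i=1,\dots,l$ in turn, exactly one object satisfies $Q_i$ given the earlier arguments.
- **Well-formedness.** Applicable actions add only false atoms and delete only true ones.
- **Mutex.** Each key of a mutex predicate has at most one value.

A domain has *width* at most $k$ if $k$ bounds the predicate arities, the variables per action, the literals per query, and the mutex tests per action. The numbers of effects and other tests are unrestricted. We treat $k$ as a constant. STRIPS+ also has undetermined existential variables. We exclude them from hidden atoms, and treat an observed atom containing them as a further observed predicate.

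### 4.2 Traces

A trace consists of an object set $O$ and a sequence

$$\omega_0,a_1,\omega_1,\dots,a_T,\omega_T,a_{T+1}.$$

The actions $a_1,\dots,a_T$ have been executed, passing through states $s_0,\dots,s_T$, and $a_{T+1}$ is attempted. Only explicit arguments are shown. The trace is *positive* if $a_{T+1}$ is applicable and *negative* otherwise.

The observation $\omega_t$ is a set of literals over observed predicates that are true in $s_t$. It includes every such literal whose objects are all arguments of one applicable action. This covers both full and local observability.

Until Section 6.4, we consider learning *with resets*. The hidden atoms of $s_0$ form one of at most $n$ unknown sets $I_\rho$, and the trace gives the index $\rho$. Each $I_\rho$ mentions only objects from a known list of length at most $n$. The remaining objects and the observed atoms may vary freely.

### 4.3 The Learning Task

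The learner knows the action names, their explicit arities, the observed predicates, $k$, and $n$. The number $n$ also bounds the numbers of schemas and predicates. The learner receives traces one at a time, predicts each label, and is then told the answer.

A class of domains is *efficiently learnable* if some learner makes $\mathrm{poly}(n)$ mistakes on every sequence of traces, in time $\mathrm{poly}(n,|O|,T)$ per trace. This implies polynomial-time PAC learning, as well as exact learning from equivalence queries (Littlestone 1988; Angluin 1988). Our lower bounds hold even for PAC learning.

## 5 SPAN: Learning Without Enumerating Features

SPAN encodes the hidden domain as a vector $\theta^*\in\mathbb F_2^N$ and collects polynomials that vanish at $\theta^*$. It never solves for $\theta^*$.

### 5.1 Search Programs

**Definition 1 (Search program).** A *$(\kappa,e)$-program* is a deterministic algorithm that labels a trace using an oracle FIRST. Given a list of polynomials over $\mathbb F_2$ of degree at most $e$, FIRST returns the position of the first one that equals 1 at $\theta^*$, or reports that there is none. Whatever the answers, the program makes at most $\kappa$ calls and halts in polynomial time.

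Append the constant 1 to each list, so that "none" is also a position. A *run* is a complete sequence of oracle answers, right or wrong. Its *polynomial* is the product of the entries it selects.

> **Algorithm SPAN.** Start with the vector space $V=\{0\}$. For each trace:
> 1. List all runs of the program in lexicographic order.
> 2. Predict the output of the first run whose polynomial $P$ is not in $V$.
> 3. If the prediction is wrong, replace $V$ by the span of $V$ and $P$.

**Lemma 2.** *If a $(\kappa,e)$-program labels all traces correctly, SPAN makes at most $(N+1)^{\kappa e}$ mistakes. For constant $\kappa$ and $e$, it takes polynomial time per trace.*

*Proof.* The polynomial of the true run equals 1 at $\theta^*$. Every earlier run leaves the true run by selecting an earlier entry of the same list, so its polynomial equals 0 at $\theta^*$.

Suppose inductively that all of $V$ vanishes at $\theta^*$. The polynomial of the true run is then outside $V$, so step 2 selects that run or an earlier one. On a mistake it has selected an earlier one. Hence $P(\theta^*)=0$, the invariant is preserved, and $\dim V$ increases. The polynomials of degree at most $\kappa e$ form a space of dimension at most $(N+1)^{\kappa e}$.

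There are polynomially many runs, and membership in $V$ is tested by Gaussian elimination. ∎

It remains to write a search program for STRIPS+. The program has a depth parameter $d\ge1$.

### 5.2 Plain Predicates as Polynomials

Name the hidden predicates from a fixed pool with $n$ names of each kind and arity. Name the variables of each action from a list of length $k$, explicit ones first. The *header* of an action consists of its queries and mutex tests. There are $n^{O(1)}$ possible headers.

The vector $\theta^*$ has $N=n^{O(1)}$ coordinates:

| Coordinate | Equals 1 when |
|---|---|
| $\mathrm{hdr}(a,H)$ | $a$ has header $H$ |
| $\mathrm{tst}(a,\ell)$ | the non-mutex literal $\ell$ is a test of $a$ |
| $\mathrm{eff}(a,\varepsilon)$ | $\varepsilon$ is an effect of $a$ |
| $\mathrm{ini}(\rho,\alpha)$ | the ground atom $\alpha$ is in $I_\rho$ |

If $\alpha$ mentions an object outside the list for $I_\rho$, then $\mathrm{ini}(\rho,\alpha)$ denotes the constant 0.

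Fix a trace. For $h=-1,\dots,d$ we define polynomials $A^h_t(v,o)$, intended to say that variable $v$ of $a_t$ has value $o$, and $L^h_t(\ell)$, intended to say that literal $\ell$ holds in $s_t$. Here $t\le T$.

Some are constants at every level. For explicit $v$, $A^h_t(v,o)$ is read from the trace. For an equality literal, $L^h_t(\ell)$ is its truth value. For an observed literal it is 1 iff $\ell\in\omega_t$, and for a mutex literal it is 0.

The others are 0 at level $-1$. For $h\ge0$, set

$$A^h_t(z_i,o)=\sum_H \mathrm{hdr}(a_t,H)\sum_\sigma\ \prod_{v\ne z_i}A^{h-1}_t(v,\sigma v)\prod_{\ell\in Q_i}L^{h-1}_{t-1}(\sigma\ell). \tag{3}$$

Here $H$ ranges over headers that have an $i$-th query $Q_i$. The variable $v$ ranges over the variables of $Q_i$, and $\sigma$ over their assignments with $\sigma z_i=o$.

For a plain atom $\alpha=p(o_1,\dots,o_r)$, with $+\alpha=\alpha$ and $-\alpha=\neg\alpha$, set

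$$E^h_t(\pm\alpha)=\bigvee_{u}\ \mathrm{eff}(a_t,\pm p(u))\prod_{i=1}^r A^{h-1}_t(u_i,o_i), \tag{4}$$

$$C^h_t(\alpha)=E^h_t(\alpha)+E^h_t(\neg\alpha),\qquad L^h_t(\alpha)=\mathrm{ini}(\rho,\alpha)+\sum_{t'=1}^t C^h_{t'}(\alpha), \tag{5}$$

and $L^h_t(\neg\alpha)=1+L^h_t(\alpha)$. In (4), $u$ ranges over at most $k^k$ tuples of variables, and $\bigvee_u P_u$ means $1+\prod_u(1+P_u)$.

If $e_h$ bounds the degrees at level $h$, we can take $e_{-1}=0$ and $e_h=k^k(1+2ke_{h-1})$. The degrees at level $d$ are therefore $2^{O(d)}$, independently of $T$ and $|O|$. For constant $d$, all these polynomials can be expanded in polynomial time. We omit the superscript when it is $d$.

### 5.3 Mutex Predicates as Searches

The program has two recursive procedures and a main routine.

**VALUE$(t,v)$**, for $t\le T+1$. If $v$ is explicit, return its value. Otherwise find the header of $a_t$ with one call to FIRST, and call VALUE on the other variables of the query $Q$ for $v$. Substitute the results into $Q$.

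- If $Q$ is a lookup $f(u,v)$, return LOOKUP$(t-1,f,u)$.
- Otherwise use FIRST to return the first $o\in O$ with $\prod_{\ell\in Q}L_{t-1}(\ell[v:=o])=1$.

**LOOKUP$(t,f,o)$**, for $t\le T$ and a ground key $o$. Make one call to FIRST. For every $t'\le t$ and every possible effect $\varepsilon$ on $f$, with key variables $u$, the list contains

$$\mathrm{eff}(a_{t'},\varepsilon)\prod_i A_{t'}(u_i,o_i). \tag{6}$$

These entries come in reverse order of execution. They are followed by $\mathrm{ini}(\rho,f(o,c))$ for $c\in O$.

- If an add effect $f(u,v)$ at time $t'$ is selected, return VALUE$(t',v)$.
- If an initial atom $f(o,c)$ is selected, return $c$.
- If an erasure is selected, return $\bot$.

**Main routine.** Find the header of $a_{T+1}$ and compute an assignment $\sigma$ to its variables with VALUE. Reject if any value is $\bot$. Evaluate the mutex tests with LOOKUP, and reject if one fails. Finally, call FIRST on the polynomials $\mathrm{tst}(a_{T+1},\ell)(1+L_T(\sigma\ell))$, for all non-mutex literals $\ell$ over these variables. Accept iff none equals 1.

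Either procedure returns $\bot$ if a search finds nothing, a needed value is $\bot$, or a requested variable is absent from the header. Calls nested more than $d+1$ deep also return $\bot$, except calls on explicit variables. Each procedure makes at most two oracle calls and $k+1$ recursive calls. This is therefore a $(2^{O(d)},2^{O(d)})$-program.

## 6 Properties

### 6.1 Tame Dependency Graphs

We use GJG's graph with two kinds of edges singled out. Tests create no edges. Neither does the omitted value of an erasure, in agreement with GJG's Figure 1.

**Definition 3 (Dependency graph).** The vertices of $G_D$ are the hidden predicates of $D$ and the implicit arguments of each of its actions. The edges are:

- **Effects:** $p\to z$ if $z$ occurs in an effect on $p$. This is a *key edge* if some such occurrence is in a key position.
- **Preconditions:** $z\to p$ if $p$ occurs in the query for $z$. This is a *search edge* if $p$ is mutex and the query is not a lookup.
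- **Stratification:** $z\to z'$ if the earlier argument $z'$ occurs in the query for $z$.

The *rank* of an acyclic graph is the length of its longest path.

**Definition 4 (Tame).** A dependency graph is *tame* if it has no cycle, no search edge, and no path that starts with a key edge and ends at a mutex predicate.

A single domain can be learned trivially, so complexity statements must concern families. We group domains by their graphs.

**Definition 5 (Shape).** Let $G$ be the dependency graph of some domain. A domain $D$ has *shape* $G$ if the non-isolated vertices of $G_D$ can be mapped to vertices of $G$ of the same kind (argument, plain, or mutex), so that edges go to edges, key edges to key edges, and search edges to search edges. The class $\mathcal C(G,k)$ contains the domains of shape $G$ and width at most $k$.

Paths and cycles map to walks of the same length. Hence, if $G$ is tame of rank $d$, every domain of shape $G$ has a tame graph of rank at most $d$.

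### 6.2 SPAN Properties

Call a vertex *stable* if it is not a mutex predicate and has no path to one. Its *height* is the length of the longest path leaving it.

**Lemma 6.** *Let $G_D$ be acyclic, and evaluate all polynomials at $\theta^*$. If $z$ is a stable argument of $a_t$ of height at most $h$, then $A^h_t(z,o)=1$ iff $z$ has value $o$. If $p$ is a stable predicate of height at most $h$, then $L^h_t$ gives the truth values of its literals in $s_t$.*

*Proof.* We use induction on $h$. The successors of the vertex are stable and have height at most $h-1$. There are none if $h=0$.

In (3), only the true header contributes. By induction, only the assignment giving the other variables their true values contributes. The remaining product is 1 only if $o$ satisfies the query, because observations are true. By stratification, $o$ is then the true value. Conversely, the true value gives product 1, because the observed literals of its query belong to $\omega_{t-1}$.

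In (4), only actual effects contribute, and their variables are explicit or successors of $p$. So $E^h_t(\ell)=1$ iff $\ell$ is an effect at step $t$. By well-formedness, $C^h_t(\alpha)=1$ iff $\alpha$ changes at that step. Equation (5) adds the parity of these changes to the initial value. ∎

**Theorem 7 (SPAN).** *Fix $k$ and $d\ge1$. On domains of width at most $k$ whose graph is tame and has rank at most $d$, SPAN makes at most $n^{2^{O(d)}}$ mistakes and takes polynomial time per trace.*

*Proof.* By Lemma 2, it suffices to show that the program is correct when the oracle answers truthfully.

Tameness makes every implicit variable in a key position of a hidden effect stable. Every edge leaving a plain predicate is a key edge, so all plain predicates are stable too. By Lemma 6, $L_t$ is correct on plain literals, and (6) equals 1 exactly when $\varepsilon$ is an actual effect at step $t'$ with key $o$. Recursive calls on implicit variables and predicates follow edges of $G_D$, so the depth limit is never exceeded.

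We prove two claims together, by induction on height.

(a) LOOKUP$(t,f,o)$ returns the value of key $o$ in $s_t$, or $\bot$ if there is none.

(b) Any object returned by VALUE$(t,z)$ satisfies the query for $z$ in $s_{t-1}$, given the objects returned for its other variables. If $a_t$ is applicable, VALUE$(t,z)$ returns the true value.

For (a), FIRST selects the last effect on the key. An erasure leaves no value. An add effect leaves the value of a variable that is explicit or a successor of $f$, and VALUE recovers it by (b). If there has been no effect, the initial state is consulted.

For (b), a lookup is handled by (a). Any other query contains no mutex literal, since there are no search edges. As in Lemma 6, its product is 1 only for objects that satisfy it. If $a_t$ is applicable, the product is 1 for the true value, and stratification excludes all others.

Thus, if the main routine accepts, $\sigma$ satisfies every query and test, and the action is applicable. Conversely, if the action is applicable, $\sigma$ is its true binding. All its observed preconditions are then in $\omega_T$, and the routine accepts. ∎

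The same bound holds for predicting whether an applicable action changes a given observed atom. One more call to FIRST checks whether some effect is mapped to that atom by $\sigma$.

### 6.3 All Other Graphs Are Hard

A *box partition* divides $[m]^r$ into $2b$ possibly empty boxes $B_j=S_{j1}\times\dots\times S_{jr}$. A point is *positive* if it lies in one of $B_1,\dots,B_b$. A Boolean decision tree with $b$ leaves gives a box partition with $m=2$. Write $|G|$ for the number of vertices of $G$.

**Theorem 8 (Hardness).** *Suppose that $G$ is not tame and $k\ge|G|+3$. A polynomial-time PAC learner for $\mathcal C(G,k)$ yields one for box partitions.*

*The reduction uses one strongly connected instance and no observed predicates. Uniform points become uniform random walks of a fixed length, followed by a fixed attempted action. The learner may also be shown all state equalities and the applicable actions in every visited state.*

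*Proof.* From a partition we build a domain and an instance of size $\mathrm{poly}(m,r,b)$. Each point $x$ will have a trace $\tau_x$ that can be computed without knowing the partition and is positive iff $x$ is positive. Examples and predictions then transfer directly.

**The controller.** Nullary predicates $pc_0,pc_1,\dots$ form a program counter that each step tests and advances. Static predicates $is_o$ hold only of object $o$. Initially, only $pc_0$ and the atoms $is_o(o)$ are true. When a schema *names* $o$, it has an explicit argument $v$ and the test $is_o(v)$.

At step $i\le r$, there are $m$ applicable actions. The $w$-th adds a nullary atom $sel_{i,w}$, recording $x_i=w$.

A fixed script of *instructions* follows. An instruction may depend on one coordinate $x_i$. It is implemented by $m$ schemas, the $w$-th of which tests $sel_{i,w}$. All of them name the same objects, at most three. Only their queries and effects depend on the partition.

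After the script, an action $check$ without effects is attempted. This completes $\tau_x$. The controller predicates occur in no query and have no implicit effect arguments, so they are isolated in the dependency graph.

Given a path $p\to z_q\to\dots\to z_1\to p'$ in $G$, a *relay from key $u$* is an instruction with queries

$$p'(u,z_1),\quad z_2=z_1,\quad\dots,\quad z_q=z_{q-1}$$

and an effect on $p$ involving $z_q$. Predicates taken from $G$ are made binary and keep their kind. There are three cases.

**Case 1: $G$ has a cycle.** Take a simple cycle. It contains a predicate, since stratification edges lead to earlier variables. Name its predicates $p_0,\dots,p_{\lambda-1}$ so that the cycle leads from $p_{g+1}$ to $p_g$ through arguments only, with indices modulo $\lambda$.

We use objects as registers: $u$ *holds* $c$ if $p_0(u,c)$ is true. A fresh register $u'$ can be assigned the content of $u$ by $\lambda$ relays around the cycle. The first reads $p_0$ at key $u$, the others read at key $u'$, and the relay reading $p_g$ adds $p_{g+1}(u',z_q)$.

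The script first stores $yes$ in registers $R_{1,0},\dots,R_{b,0}$ and $no$ in $R_{0,r}$. Then, for $j=1,\dots,b$ and $i=1,\dots,r$, it assigns

$$R_{j,i}:=\begin{cases}R_{j,i-1}&\text{if }x_i\in S_{ji},\\ R_{j-1,r}&\text{otherwise.}\end{cases}$$

The first relay names all three registers, so the trace does not reveal which one is read.

If $x\in B_j$, then $R_{j,r}$ holds $yes$. Otherwise it holds the content of $R_{j-1,r}$. Hence $R_{b,r}$ holds $yes$ iff $x$ is positive. Give $check$ the test $\neg p_0(R_{b,r},no)$.

Each key of each $p_g$ is written at most once, so the three assumptions of Section 4.1 hold. The construction has no search edges. Its key edges leave plain predicates, so their images in $G$ are key edges.

**A script for the other cases.** Let $f$ be a mutex predicate. For each $j\le2b$, first add $f(j,yes)$. Then, for $i=1,\dots,r$, run an instruction that names $j$ and a fresh object $no_{ji}$. If $x_i\notin S_{ji}$, it erases $f(j,*)$ and adds $f(j,no_{ji})$. Otherwise it only advances the counter.

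Afterwards, $f(j,yes)$ holds iff $x\in B_j$, and different keys have different values. This script is well-formed and creates no edges.

**Case 2: $G$ has a search edge $z\to f$.** Run the script above, and add atoms $bad(j)$ for $j>b$, where $bad$ is an isolated predicate. Give $check$ the query $f(z,yes)$ and the test $\neg bad(z)$. The query has exactly one solution, and the test succeeds iff $x$ is positive.

**Case 3: $G$ is acyclic, and a path starting with a key edge ends at a mutex predicate.** Take a shortest such path. It has no interior predicate: a mutex one could end a shorter path, and a plain one could start one. So it has the form $p\to z_q\to\dots\to z_1\to f$, with $p\ne f$.

Run the script above. For each $j>b$, run a relay from key $j$ that adds $p(z_q,yes)$. These atoms have distinct keys, so the assumptions of Section 4.1 hold. Give $check$ the test $\neg p(yes,yes)$. It succeeds iff $x$ lies in no box with $j>b$.

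**The additional claims.** During the script, exactly one ground action is applicable at each step. Uniform points therefore give uniform random walks. Two visited states are equal iff their counters and recorded choices agree.

For strong connectivity, let a further action, always applicable at the end of the script, enter a clean-up phase. This phase has one stage for each ground atom that can be added, other than the counters. A stage has two schemas naming the atom's objects. One tests the atom and deletes it, and the other tests its negation. The phase ends by returning to $pc_0$, and it creates no edges.

All sets of applicable actions along $\tau_x$ can thus be computed from $x$ and its label. ∎

We can now state the dichotomy. Either of two assumptions suffices.

**(DT)** Decision trees are not PAC learnable in polynomial time. Vardi (2026) derives this from subexponential hardness of learning with errors.

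**(PRG)** For every $s>1$ there are a constant $K$ and a predicate $P:\{0,1\}^K\to\{0,1\}$ with the following property. Draw a secret uniform $y\in\{0,1\}^\nu$ and $\nu^s$ independent uniform tuples $(i_1,\dots,i_K)$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $P(y_{i_1},\dots,y_{i_K})$ from random bits with advantage above $1/3$. This is the local generator assumption of Daniely and Vardi (2021).

**Theorem 9 (Dichotomy).** *Assume (DT) or (PRG). For every dependency graph $G$ and every $k\ge|G|+3$, the class $\mathcal C(G,k)$ is efficiently learnable if and only if $G$ is tame. Under (PRG), the other classes are not PAC learnable in polynomial time even from uniform random walks.*

*Proof.* Theorems 7 and 8 give the result under (DT). Under (PRG), it remains to show that box partitions are hard under the uniform distribution.

Suppose they can be learned in time $(mrb)^\gamma$, with error and failure probability at most $1/20$. Take $s=\gamma+1$ and the corresponding $K$ and $P$. Form $K$ disjoint blocks of $m=\lfloor\nu/K\rfloor$ indices, and keep the tuples whose $i$-th entry lies in block $i$ for every $i$. Each tuple is kept with probability bounded below by a positive constant, and the kept tuples are uniform on $[m]^K$. With probability $1-o(1)$, there are more than $(mK2^K)^\gamma+1$ of them.

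The values of $(y_{i_1},\dots,y_{i_K})$ divide $[m]^K$ into $2^K$ boxes on which the label is constant. Train on all kept tuples but the last, and predict the last label. The prediction is right with probability at least $0.9-o(1)$ on generated bits and $1/2$ on random bits. This contradicts (PRG). ∎

Three further observations concern the choice of learning model.

**Rank must be bounded.** In Case 1, use $\lambda=1$ and give each register its own plain predicate. The resulting domains are tame and have constant width, but their rank is unbounded. So the exponent in Theorem 7 cannot be made independent of $d$.

**Experiments do not help.** Assuming secure signatures, the PAC lower bound survives when the learner may execute actions of its choice, by the method of Angluin and Kharitonov (1995). Omit the clean-up phase. After choosing $x$, let the controller choose a signature and verify it gate by gate in nullary predicates, entering the script only on success. This adds no edges. The reduction generates its own keys and signs its examples and test points. It can answer every experiment that does not contain a forged signature.

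**Positive traces alone do not suffice.** Let $f(yes)$ hold initially, let an unknown subset $W$ of the schemas $a_1(v),\dots,a_{2r}(v)$ overwrite the unary mutex predicate $f$ with $v$, and let $check$ test $\neg f(yes)$. Applying a set $S$ of $r$ schemas to fresh objects and then checking gives a positive trace iff $S$ meets $W$. Suppose $W$ contains all schemas. For any unseen $S$, taking $W$ to be its complement explains all the other traces of this form and makes the trace for $S$ negative. A learner that is given only these positive traces, and must never accept a negative one, needs all $\binom{2r}{r}$ of them.

### 6.4 Arbitrary Initial States

We now drop resets. Every trace may start in a new, unknown state of an instance of any size. A failure can then be predicted only if the trace exhibits its cause. GJG accordingly call a trace negative when it needs a precondition that it has itself deleted. We extend this notion to implicit arguments.

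**Definition 10 (Negative traces without resets).** Process the trace while maintaining a set of *known* hidden literals, initially empty. True equality literals and the current observation also count as known.

Explicit arguments are *resolved*. An implicit argument is resolved if the other variables of its query are, and some object makes all literals of the query known. It takes the first such object.

Effects update the known literals as follows.

- An effect with an unresolved key variable makes its whole predicate unknown.
- Any other plain effect records its literal in place of the complement.
- Any other mutex effect records all literals with its key, or makes them unknown if the added value is unresolved.

The trace is *negative* if its last action has a test over resolved variables whose complement is known, or a lookup whose resolved key is known to have no value.

By induction, known literals are true, and resolved arguments of applicable actions have their true values. So no negative trace is positive. The learner is given only traces that are positive or negative.

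Call a graph *strictly tame* if it is tame and no path starting with a key edge ends at any hidden predicate.

**Theorem 11 (Dichotomy without resets).** *If $G$ is strictly tame of rank at most $d$, then $\mathcal C(G,k)$ is efficiently learnable with $n^{2^{O(d)}}$ mistakes in total over all instances, where $n$ bounds only the numbers of schemas and predicates. If $G$ is not strictly tame and $k\ge|G|+3$, then under (DT) or (PRG) it is not efficiently learnable.*

*Proof.* **Upper bound.** We adapt the program to evaluate Definition 10, replacing all $\mathrm{ini}$ coordinates by 0.

Key variables of hidden effects depend only on explicit arguments, observations, and equality. They are therefore always resolved at executed steps. The proof of Lemma 6 still shows that their polynomials $A_t$ are correct, and hence so are $E_t$, $C_t$, and (6).

A plain literal $\ell$ with atom $\alpha$ is known after step $t$ iff it is the last effect on $\alpha$. By well-formedness, this holds iff for some $t'\le t$,

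$$E_{t'}(\ell)\Bigl(1+\sum_{t'<t''\le t}C_{t''}(\alpha)\Bigr)=1. \tag{7}$$

The condition that all literals of a non-lookup query are known is thus a disjunction of at most $(T+1)^k$ polynomials of degree $2^{O(d)}$. VALUE lists these polynomials object by object in its call to FIRST, and reports "unresolved" if it finds nothing or a needed variable is unresolved.

LOOKUP reports "no value" if it selects an erasure. It reports "unknown" if it finds no effect or the added value is unresolved. The main routine checks the lookups and mutex tests of the last action against Definition 10. It then makes one call, using (7) for plain literals, to find any other test over resolved variables whose complement is known.

The induction of Theorem 7 shows that this program computes the resolved values and known literals. Lemma 2 gives the bound.

**Lower bound.** In the three constructions of Theorem 8, all arguments are resolved, and when $check$ fails, the complement of its test is known. They therefore apply unchanged if $G$ is not tame.

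Otherwise, a shortest offending path has the form $p\to z_q\to\dots\to z_1\to g$, with $g$ plain and $g\ne p$. Use the controller with this script:

1. Add and then delete $p(yes,yes)$.
2. For each $j\le b$ and $i\le r$, run two instructions. If $x_i\notin S_{ji}$, the first tests and deletes $g(j,no_j)$, and the second adds it back. Otherwise they only advance the counter.
3. For each $j\le b$, run a relay from key $j$ that adds $p(z_q,yes)$.

Give $check$ the test $p(yes,yes)$. For each $j\le b$, the initial state of $\tau_x$ contains $g(j,yes)$ if $x\in B_j$, and $g(j,no_j)$ otherwise. The script is then executable, and the assumptions of Section 4.1 hold. The visible trace still does not depend on the partition.

If $x$ is positive, step 3 adds $p(yes,yes)$, and the trace is positive. Otherwise, step 2 makes every $g(j,no_j)$ known. All relays are then resolved, $\neg p(yes,yes)$ remains known, and the trace is negative. The hardness of box partitions completes the proof. ∎

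## 7 Examples

Making an argument explicit, or observing a predicate, removes its vertex from the graph. With resets, a choice of such information therefore yields a learnable shape exactly when it meets every cycle, every search edge, and every path from a key edge to a mutex predicate. Below, "hard" refers to the class of domains with the given shape.

**Delivery.** In encoding (1), the longest path is $atP\to z\to at$, and $z$ is written as a value. The graph is strictly tame, so this shape is learnable over all instances from actions alone. Encoding (2) has the key edge $atP\to z'$ followed by $z'\to hold$, and is hard. Observing the agent's position does not remove this path.

If $at$, the adjacency relations, and $atP$ are all observed locally, only $hold$ remains hidden. With at most one package per cell, the graph is then strictly tame even if no action has explicit arguments. Unlike in GJG's theorem for local observations, $at$ need not be fully observed.

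**Blocksworld.** In GJG's encoding, $stack(x)$ looks up $holding(z)$ and adds $on(z,x)$. The three vertices $on\to z\to holding$ already form a hard shape. Case 3 builds domains of this shape that are well-formed, strongly connected, and acyclic, as the SIFT+ theorem requires.

**Sliding-tile puzzle.** With no explicit arguments and no observations, the next position of the blank is computed from its current position. The graph has a cycle and is hard.

**Painting.** Let $move(c,c')$ update a plain predicate $at$, and let $paint()$ add $painted(z)$ for the cell satisfying $at(z)$. The graph $painted\to z\to at$ is tame but not strictly tame. This shape is learnable with resets and hard without them.

## 8 Conclusions

For STRIPS+ domains of bounded width, the dependency graph determines whether traces carry enough information for polynomial-time learning. With resets, objects recovered by counting may be used anywhere in an acyclic graph. Objects recovered by finding a last write may be stored as values, tested, and used in further queries, but may not address hidden effects. Without resets, this restriction applies to every object recovered from a hidden predicate.

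Open problems include producing compact action schemas from the learned predictor, handling undetermined existential variables in hidden atoms, and finding conditions beyond the graph that make particular domains of hard shape easy.
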